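# Rank-One Convexification on the Fly: An Exponential Gap Between Randomized and Deterministic Methods in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be Lipschitz and bounded below, and suppose that $f+\frac12\langle u,\cdot\rangle^2$ is convex for a vector $u$ of which only a norm bound is known. For functions of two variables, we give a randomized method that finds an $\varepsilon$-stationary point with an expected number of value and subgradient evaluations that is polylogarithmic in $1/\varepsilon$. No smoothness, strong convexity or growth condition is required. In $n$ variables the same bound holds, with an extra factor $n^2$, provided that $u$ lies in a given plane. In contrast, every deterministic method needs $\Omega(\varepsilon^{-1/3})$ evaluations, even for smooth functions of two variables. The method encloses a stationary point by random rays. When an enclosure fails, a statistical test is likely to eliminate an inverse polylogarithmic fraction of the remaining candidates for the direction of $u$.

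**Key words:** *nonconvex nonsmooth optimization, convexification, lower-$C^2$ function, oracle complexity, randomized algorithm*

**Mathematics Subject Classification:** *90C26, 90C60, 65K05, 68W20*

## 1 Introduction

We seek approximate stationary points of the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ may be nonconvex and nonsmooth. It is accessible through an oracle that returns its value and one subgradient.

The redistributed bundle method of Hare and Sagastizábal [6] and its quasi-Newton extension by Tang, Chen, Jian and Liu [12] treat (1.1) by convexification on the fly. They add $\frac\eta2\|\cdot-x\|^2$ to $f$ and raise $\eta$ until the linearization errors in the bundle become nonnegative. In [12], positive curvature is thus recorded in a matrix, while negative curvature is recorded in a single scalar.

It is natural to ask for a matrix in the second role too. The first case is a matrix of rank one:
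$$f+\tfrac12\langle u,\cdot\rangle^2\ \text{ is convex}.\tag{1.2}$$
If $u$ is known, one can minimize over the hyperplanes orthogonal to $u$ and bisect in the remaining variable, at a cost polylogarithmic in the accuracy. If $u$ is unknown, a negative linearization error between $x$ and $y$ gives only a lower bound on $|\langle u,x-y\rangle|$. This excludes a possibly tiny set of directions, and it does not say on which side of that set $u$ lies. Can the polylogarithmic cost still be attained?

The available bounds are polynomial in $1/\varepsilon$. For Lipschitz weakly convex functions, $O(\varepsilon^{-4})$ evaluations suffice in any dimension [3]; see [9] for lower bounds. For smooth functions the complexity is logarithmic on the line [2], and the deterministic complexity is $\Theta(1/\varepsilon)$ in the plane [7]. The planar results come from the trapping methods of Vavasis [13] and Bubeck and Mikulincer [1], and [1] shows that a polynomial cost persists under randomization. Doikov, Stich and Jaggi [5] exploit partial convexity by spectral preconditioning, also with polynomial rates. We know of no faster rate under (1.2) with $u$ unknown, even for $n=2$.

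We answer the question for $n=2$, and more generally when $u$ lies in a given plane. For Lipschitz functions that are bounded below, the answer depends on whether randomization is allowed.

* A randomized method needs $n^2\log^{O(1)}(1/\varepsilon)$ oracle calls in expectation (Theorem 4.7). Every call is counted, including those spent on convex subproblems. The result also covers smooth functions on $\mathbb R^2$ that are convex along one unknown direction.
* Every deterministic method needs $\Omega(\varepsilon^{-1/3})$ calls, already for smooth functions on $\mathbb R^2$ (Theorem 5.2).

Polynomial gains from randomization in fixed dimension are known [2, 15]. Much larger gains are known for Goldstein stationarity of nonsmooth functions in growing dimension [4, 8, 14]. Here the gap is exponential in $\log(1/\varepsilon)$, and it occurs for smooth functions of two variables.

Our outer scheme combines trapping [1, 13] with the elimination of candidate hypotheses familiar from mistake-bound learning [10]. The new ingredient converts one violation of convexity, possibly at an exceptional point, into a refutation of a whole interval of directions.

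Section 2 reduces the problem to the plane. Section 3 states the algorithm and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes. Norms are Euclidean, $|S|$ is the Lebesgue measure of $S\subset\mathbb R$, and all implied constants are absolute.

## 2 Preliminaries

A function $f$ is *$\eta$-weakly convex* if $f+\frac\eta2\|\cdot\|^2$ is convex. For $R>\eta$, the Moreau envelope
$$e_Rf(x)=\min_y\{f(y)+\tfrac R2\|y-x\|^2\}$$
then has gradient $R(x-p_Rf(x))$, where $p_Rf(x)$ is the minimizer.

**Definition 2.1.** A point $x$ is *$\varepsilon$-stationary* if $\|\nabla e_{2\eta}f(x)\|\le\varepsilon$.

**Assumption 2.2.** The function $f$ is $M$-Lipschitz, $f(0)-\inf f\le\Delta$, and one of the following holds:

(a) (1.2) holds with $\|u\|^2\le\eta$ and $u$ in a given two-dimensional subspace $E$;

(b) $n=2$, $\nabla f$ is $\eta$-Lipschitz, and $f$ is convex on every line parallel to some fixed direction.

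The numbers $M,\Delta,\eta$ are known. The vector $u$ and the direction in (b) are unknown.

In both cases $f$ is $\eta$-weakly convex. Replacing $f$ by $(\eta/\varepsilon^2)f(\varepsilon\,\cdot/\eta)$, we assume until Theorem 4.7 that $\eta=\varepsilon=1$. We may also assume $M,\Delta\ge1$. Write $x=(P,w)$ with $P\in E=\mathbb R^2$ and $w\in E^\perp$, and put
$$\nu=\frac1{2^{10}\Delta},\qquad F=f+\frac\nu2\|\cdot\|^2,\qquad\varphi(P)=\min_wF(P,w).$$
Let $m=m_0+\lceil\ln(M+\Delta)\rceil$, where $m_0$ is a sufficiently large absolute integer. A line has *slope* $s$ if it is parallel to $(1,s)$.

**Lemma 2.3.** *Under Assumption 2.2 the following statements hold.*

(1) *$\varphi+\|\cdot\|^2$ is convex, and $|\varphi(P)-\varphi(P')|\le(e^m+\|P\|+\|P'\|)\|P-P'\|$.*

(2) *Possibly after exchanging the two coordinates, there is an interval $S^*\subset[-2,2]$ with $|S^*|\ge e^{-m}$ such that $\varphi$ is convex on every line with slope in $S^*$.*

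(3) *$\varphi(P)>\varphi(0)+1$ whenever $\|P\|\ge e^m$.*

(4) *$\varphi(P)$ can be computed within $e^{-30m}$ by $O(n^2m)$ oracle calls.*

(5) *(Descent step.) Given $b$ with $\varphi(b)\le\varphi(0)+\frac12$, $O(n^2m)$ oracle calls produce either a $1$-stationary point of $f$, or a point $b^+$ such that*
$$\varphi\le\varphi(b)+10^{-3}\ \text{ on }[b,b^+],\qquad\varphi(b^+)\le\varphi(b)-\tfrac1{40}.$$

*Proof.* The Lipschitz estimate holds because $\varphi-\frac\nu2\|\cdot\|^2$ is $M$-Lipschitz. In case (a), taking $v=u$ shows that
$$F+\langle v,\cdot\rangle^2-\tfrac\nu4\|\cdot\|^2\ \text{ is convex for some }v\in E,\ \|v\|\le1.\tag{2.1}$$
By partial minimization, $\varphi+\langle v,\cdot\rangle^2-\frac\nu4\|\cdot\|^2$ is convex. This gives (1). It also shows that $\varphi$ is convex along every unit vector $d$ within $\nu/2$ of a unit vector $d^*\perp v$.

In case (b), (1) is clear. Let $d^*$ be the unit direction of convexity. The Hessians $H$ of mollifications of $f$ satisfy $\langle Hd,d\rangle\ge-2\|d-d^*\|$, so the same conclusion about $d$ holds. In one of the two orders of the coordinates, $d^*$ has a slope $s_0\in[-1,1]$. Then $S^*=[s_0-\nu/2,s_0+\nu/2]$ proves (2).

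If $F(x)\le F(0)+1$, then $\|x\|\le64\Delta$, that is, $\nu\|x\|\le1/16$. This gives (3). The function $F(P,\cdot)$ is convex and its minimizer has norm at most $M/\nu$, so the ellipsoid method [11] gives (4).

For (5), compute $x=(b,w)$ with $F(x)\le\varphi(b)+e^{-30m}$. By the same method, compute $\tilde p$ within $e^{-30m}$ of $p=p_2f(x)$. If $\|x-\tilde p\|\le3/8$, then $x$ is $1$-stationary.

Otherwise $\delta=\|x-p\|\ge1/4$. Strong convexity of the proximal subproblem gives $f(p)\le f(x)-\frac32\delta^2$. Weak convexity then gives $f(x+\theta(p-x))\le f(x)-\theta\delta^2$ for $\theta\in[0,1]$. Along this segment the regularizer increases by at most $\theta\delta/16+\nu\theta\delta^2/2\le\theta\delta^2/2$. Hence $F(x+\theta(p-x))\le F(x)-\theta/32$, and we take for $b^+$ the projection of $\tilde p$ on $E$. □

From now on $\varphi$ is accessed only through (4) and (5).

## 3 Algorithm Development

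The algorithm keeps a set $S$ of candidate slopes and treats random members of $S$ as directions of convexity. If this leads to a contradiction, it tries to remove an interval from $S$. Its parameters are
$$\rho=m^{-11},\qquad\beta=m^{-5},\qquad\alpha=\frac1{1200m},\qquad\sigma=e^{-5m},\qquad K=10m.$$

### 3.1 Random slopes

Let $W\subset[-2,2]$ be a finite union of intervals. A *draw from $W$* is a triple $(s,\omega,W')$. Here $s$ is uniform in $W$, and $\omega$ is the least radius for which
$$W'=W\cap[s-\omega,s+\omega]$$
has measure $\rho|W|$. We shall always have $|W|\ge\rho^2e^{-m}$, so that $e^{-2m}\le\omega\le4$.

### 3.2 The trapping procedure

The input consists of two draws $(s_i,\omega_i,W_i)$, $i=1,2$, with
$$|s_1-s_2|\ge200\max\{\omega_1,\omega_2\}.\tag{3.1}$$
We use the coordinates $P=\xi_1(1,s_1)+\xi_2(1,s_2)$. By (3.1), a line with slope in $W_i$ is the graph of a $\frac1{100}$-Lipschitz function of $\xi_i$. A *cell* is a set
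$$\Omega=\{\xi:\ \lambda_1^-(\xi_2)\le\xi_1\le\lambda_1^+(\xi_2),\ \ \lambda_2^-(\xi_1)\le\xi_2\le\lambda_2^+(\xi_1)\}$$
bounded by four such piecewise linear graphs, called *walls*. Its *center* $c$ is the fixed point of the contraction
$$\xi\mapsto\tfrac12\big((\lambda_1^-+\lambda_1^+)(\xi_2),\ (\lambda_2^-+\lambda_2^+)(\xi_1)\big).$$
Its *widths* are $w_1=(\lambda_1^+-\lambda_1^-)(c_2)$ and $w_2=(\lambda_2^+-\lambda_2^-)(c_1)$.

**Procedure Trap**

1. Set $b=0$ and $\Omega=\{\xi:|\xi_1|,|\xi_2|\le3e^{3m}\}$.
2. Suppose $w_2\ge w_1$; otherwise exchange the indices. Let $C$ be the chord of $\Omega$ through $c$ parallel to the $\xi_1$-axis. To *probe* $x\in C$, make a fresh draw $(s,\omega,W)$ from $W_1$. Choose the sign $\varsigma=\pm1$ with the larger computed value of $\varphi(x+\varsigma e^{-20m}(1,s))$, and attach to $x$ the ray $x+\varsigma\mathbb R_+(1,s)$. Probe both ends of $C$.
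   * If the left end has sign $+1$ or the right end has sign $-1$, make one such end an *apex*. The new wall is the line containing its ray.
   * Otherwise bisect $C$ by probing midpoints, keeping sign $-1$ on the left and $+1$ on the right, until the two ends are within $e^{-6m}$. Both become apexes. The new wall consists of their rays and the segment between them.
3. Among $b$ and the new apexes, let $b'$ have the lowest computed value. Apply the descent step to $b'$, and stop if it finds a stationary point. If $b^+\notin\Omega$, return a point $z\in[b',b^+]\cap\partial\Omega$ and an apex from an earlier round whose ray contains $z$.
4. Set $b=b^+$. Replace $\lambda_2^-$ or $\lambda_2^+$ by the new wall so that $b$ stays in the cell, and go to 2.

### 3.3 The convexity test

A *pencil* is a pair $(x,\varsigma)$ with $x\in\mathbb R^2$, $\|x\|\le e^{4m}$ and $\varsigma=\pm1$. For $a=(a_1,a_2)$ define
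$$\psi(a)=\max\{\varphi(x+\varsigma a)-\varphi(x)+2\sigma a_1,\ \sigma a_1\},\qquad L=\ln\psi.\tag{3.2}$$
We use $L$ only on $\mathcal R=[e^{-21m},e^{6m}]\times[-e^{7m},e^{7m}]$. There $|L|=O(m)$, and $L$ is $e^{O(m)}$-Lipschitz and computable within $O(e^{-4m})$.

On a line with slope in $S^*$, the function $\psi$ is convex, so $L$ changes monotonicity at most once. Therefore
$$L\text{ has total variation }O(m)\text{ on each segment in }\mathcal R\text{ with slope in }S^*.\tag{3.3}$$

The test receives a pencil, the pair $(s,\omega)$ of a draw, and a length $y\in[e^{-5m},2e^{4m}]$. For $0\le k\le K$ put
$$P_r=r(1,s),\qquad y_k=4^{-k}y,\qquad h_k=y_k(1,s),\qquad v_k=(0,\omega y_k),$$
$$I_0=[\tfrac34y,\tfrac45y],\qquad I_k=[\tfrac45y_k,y_k]\quad(k\ge1).$$
Note that $I_1=y-I_0$, $y_{K-1}\le e^{-9m}$ and $y_K\ge2e^{-19m}$. Points in consecutive intervals have ratio at least $3$.

Let $X_k=P_r+qv_k$, with $(r,q)$ uniform in $I_k\times[-1,1]$. For $d\in\{h_k,v_k\}$ define
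$$N_d(\tau)=\mathbb E|L(X_k+\tau d)-L(X_k)|,\qquad\Psi(d)=\int_{|\tau|\le2\beta}N_d(\tau)\frac{d\tau}{|\tau|}.$$
Given points $r_k\in I_k$, write $r_k=\theta_kr_{k+1}+(1-\theta_k)r_{k-1}$ for $0<k<K$. Define
$$\Gamma_k=\ln\frac{\psi(P_{r_k})}{\theta_k\psi(P_{r_{k+1}})+(1-\theta_k)\psi(P_{r_{k-1}})}\qquad(0<k<K),$$
$$\Pi_k=\frac14\int_{-2}^2|L(P_{r_k}+qv_k)-L(P_{r_k})|\,dq\qquad(0\le k\le K).$$

**Procedure Test**

1. Estimate all $\Psi(h_k)$ and $\Psi(v_k)$ within $\beta$. *Reject* if the estimated $\Psi(h_k)-\Psi(v_k)$ exceeds $m^2\beta$ for some $k$.
2. Choose $r_k\in I_k$ independently and uniformly. Estimate all $\Gamma_k$ and $\Pi_k$ within $\alpha/1000$. *Reject* if the estimates satisfy $\max_k\Gamma_k\ge2\alpha$ and $\max_k\Pi_k\le\alpha/400$.

**Remark 3.1.** (a) Step 2 looks for a violation of convexity that survives small transversal displacements. Step 1 covers functions that oscillate too quickly along the ray for this to happen.

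(b) By the Lipschitz bound on $L$, the range $|\tau|\le e^{-Cm}$ contributes at most $e^{-m}$ to $\Psi$, for a suitable constant $C$. The remaining integrals are expectations of variables bounded by $O(m^2)$. By Hoeffding's inequality, $m^{O(1)}$ evaluations make all estimates in one test accurate with probability at least $1-e^{-m}$.

### 3.4 The algorithm

**Algorithm 1**

**Step 0.** Set $S=[-2,2]$. Perform the following cycle at most $m^{35}$ times, and give up if $|S|<e^{-m}$.

**Step 1.** Make two independent draws from $S$. If (3.1) fails, end the cycle.

**Step 2.** Run Trap. If it finds a stationary point, output it. Otherwise it returns $z=x+\varsigma y(1,s)$, where the apex $x$ has sign $\varsigma$ and draw $(s,\omega,W)$.

**Step 3.** Run Test on $(x,\varsigma)$, $(s,\omega)$, $y$. If it rejects, remove $[s-\omega,s+\omega]$ from $S$.

**Step 4.** Make a fresh draw $(s',\omega',W')$ from $W$. Run Test on $(z,-\varsigma)$, $(s',\omega')$, $y$. If it rejects, remove $[s'-\omega',s'+\omega']$ from $S$.

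**Remark 3.2.** The point $z$ may lie in a narrow pit that sampling along the ray from $x$ never meets. Step 4 detects such a pit by looking back from $z$. The algorithm need not identify $u$, and for convex $f$ it could not.

## 4 Convergence Analysis

### 4.1 Well-definedness of the trapping procedure

**Lemma 4.1.** *Trap ends after $O(m)$ descent steps and $O(m^2)$ probes. If it returns $z=x+\varsigma y(1,s)$, then $\|x\|,\|z\|\le e^{4m}$, $y\in[e^{-5m},2e^{4m}]$, and*
$$\varphi(x)-\varphi(z)\ge\tfrac1{100}\ge4\sigma y.\tag{4.1}$$

*Proof.* Suppose inductively that the widths are positive and have ratio at most $3$. Say $w=w_2\ge w_1$ and $c=0$.

The defining inequalities show that the cell, both possible new cells and their centers all lie in $\{|\xi_1|,|\xi_2|\le0.51w\}$. In this square the new wall satisfies $|\xi_2|\le0.011w$, so it runs strictly between $\lambda_2^-$ and $\lambda_2^+$. The two possible new cells are therefore contained in $\Omega$ and cover it. Their widths differ from $w_1$ and $w/2$ by at most $0.02w$. Hence the ratio stays at most $3$, and the product of the widths is multiplied by less than $0.6$.

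The initial cell contains the disk of radius $e^m$ and lies in the disk of radius $e^{4m}$, where $\varphi$ is $3e^{4m}$-Lipschitz. After $O(m)$ rounds, the cell is thus too small to contain a decrease of $1/40$. Each round uses $O(m)$ probes.

At the start of a round, $\varphi(b)\le\varphi(0)$ and $\varphi(b)\le\varphi(x)-1/50$ for every earlier apex $x$. Moreover, each point of $\partial\Omega$ lies on the initial boundary, within $e^{-6m}$ of an earlier apex, or on the ray of an earlier apex. For a wall with one apex, this holds because the half-line opposite to the ray lies outside the cell.

The point $z$ satisfies $\varphi(z)\le\varphi(b)+1/500$. Lemma 2.3(3) and the Lipschitz bound exclude the first two possibilities. So $z$ lies on a ray and $\varphi(x)-\varphi(z)\ge1/100$. The bounds on $y$ follow from the Lipschitz bound and the size of the initial cell. □

### 4.2 Properties of the test

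From here on, the coordinates are ordered as in Lemma 2.3(2). We first show that the test does not remove correct slopes.

**Lemma 4.2.** *If its estimates are accurate and $[s-\omega,s+\omega]$ meets $S^*$, then Test does not reject.*

*Proof.* Let $s^*\in S^*$ and $\zeta=(s^*-s)/\omega$. Fix $k$ and omit it from the notation. The vector $h+\zeta v$ has slope $s^*$, so $X+\tau h$ and $X-\zeta\tau v$ lie on a common line of that slope.

For a function on a line, the $L^1$ distance to its translate by $t$ is at most $|t|$ times its total variation. In the basis $(h,v)$, the point $X$ is uniform on a rectangle with sides between $1/20$ and $2$. Thus (3.3) and Fubini's theorem give, for any value of $\zeta$,
$$|N_h(\tau)-N_v(-\zeta\tau)|=O\big(m(|\tau|+|\zeta\tau|)\big)\quad\text{if }|\tau|,|\zeta\tau|\le2\beta.\tag{4.2}$$

Now choose $s^*$ with $|\zeta|\le1$. Integrating (4.2) against $d\tau/|\tau|$ gives $\Psi(h)\le\Psi(v)+O(m\beta)$. So Step 1 of the test does not reject.

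Suppose Step 2 rejects. Then $\Gamma_k>\alpha$ for some $k$, and $\Pi_j\le0.0035\alpha$ for all $j$. Call a point of the segment $P_{r_j}+[-2,2]v_j$ *exceptional* if $L$ differs there from $L(P_{r_j})$ by more than $\alpha/2$. Less than $1/100$ of each segment is exceptional.

Consider the lines of slope $s^*$ through $P_{r_{k+1}}+[-1,1]v_{k+1}$. They meet each of the segments with $j=k-1,k,k+1$, and cover at least $1/32$ of each. Since $3\cdot32/100<1$, one of these lines meets all three at nonexceptional points. Convexity of $\psi$ on that line implies $\Gamma_k\le\alpha$, a contradiction. □

Now fix one $s^*\in S^*$, and call lines of slope $s^*$ *true lines*. A random slope is usually far from $s^*$ relative to $\omega$, so true lines cross the narrow cone around it. The next lemma shows that $L$ is almost constant during most of these crossings.

For a pencil and a draw, let $\operatorname{var}(r)$ be the variation of $L$ on the part of the true line through $P_r$ that lies in the cone $\{a_1>0,\ |a_2/a_1-s|\le8\omega\}$. Call the draw *generic* for the pencil if
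$$|s-s^*|\ge\frac\omega\beta\qquad\text{and}\qquad\int_{e^{-20m}}^{e^{5m}}\operatorname{var}(r)\frac{dr}r\le\beta.\tag{4.3}$$
Under the first condition, these parts are segments contained in $\mathcal R$.

**Lemma 4.3.** *For a draw from $W$, any $t\in\mathbb R$ and any $\Lambda\ge1$,*
$$\Pr\{|s-t|\le\Lambda\omega\}=O(\Lambda m\rho).\tag{4.4}$$
*For a pencil fixed before the draw, the draw is generic with probability $1-O(m^{-3})$.*

*Proof.* There are $O(m)$ dyadic classes $\omega\in[\delta,2\delta)$. Within one class, the event in (4.4) confines $s$ to $O(\Lambda)$ intervals of length $\delta$. If such an interval contains a slope $s$ with $\omega\ge\delta$, then it lies in $[s-\omega,s+\omega]$ and has probability at most $\rho$. This proves (4.4). In particular, the first condition of (4.3) fails with probability $O(m\rho/\beta)$.

Index the true lines by $t=a_2-s^*a_1$. Take the variation measure of $L$ on line $t$ within $\mathcal R$, and let $\mu_t$ be its image under $a\mapsto a_2/a_1$. By (3.3), $\mu_t$ has mass $O(m)$. Under the first condition of (4.3),
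$$\operatorname{var}(r)=\mu_t([s-8\omega,s+8\omega]),\qquad t=r(s-s^*).$$
This substitution carries $dr/r$ to $dt/|t|$, with $e^{-22m}\le|t|\le4e^{5m}$. Hence the expectation of the integral in (4.3), restricted to that event, is at most
$$\int\frac{dt}{|t|}\int\Pr\{|s-\tau|\le8\omega\}\,\mu_t(d\tau)=O(m^3\rho).$$
Markov's inequality completes the proof, since $m^3\rho/\beta=m^{-3}$. □

We say that the sample $(r_k)$ is *defective* if $\max_k\Gamma_k>3\alpha$.

**Lemma 4.4.** *Suppose the draw is generic, and let $\pi$ be the probability of a defective sample. Then Test rejects with probability at least $\pi-O(1/m)$.*

*Proof.* We may assume $\Psi(h_k)-\Psi(v_k)\le2m^2\beta$ for all $k$, since otherwise Step 1 rejects whenever its estimates are accurate. Fix $k$, and recall that $|\zeta|\ge1/\beta$. Integrating (4.2) over $|\tau|\le2\beta/|\zeta|$ gives
$$\Psi(v)\le\int_{|\tau|\le2\beta/|\zeta|}N_h(\tau)\frac{d\tau}{|\tau|}+O(m\beta).$$
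Consequently,
$$\int_{2\beta/|\zeta|\le|\tau|\le2\beta}N_h(\tau)\frac{d\tau}{|\tau|}=O(m^2\beta).\tag{4.5}$$

The true line through $P_r+qv$ meets the ray at $P_{\tilde r}$, where $\tilde r=r-qy_k/\zeta$. For $|q|\le2$ and $r\in[y_k/2,3y_k/2]$, both points lie in the cone, so
$$|L(P_r+qv)-L(P_{\tilde r})|\le\operatorname{var}(\tilde r).\tag{4.6}$$
By (4.3), the right side has mean $O(\beta)$ when $r$ is uniform on $I_k$, or on a translate of $I_k$ by at most $2\beta y_k$.

Let $\bar N(\tau)$ be the mean of $|L(P_{r+\tau y_k})-L(P_r)|$ over $r\in I_k$. Translating $I_k$ by $O(\beta y_k)$ changes this mean by $O(m\beta)$. Hence (4.6) gives $N_h(\tau)=\bar N(\tau)+O(m\beta)$ for $|\tau|\le2\beta$. Using (4.6) once more,
$$\mathbb E\,\Pi_k\le\frac14\int_{-2}^2\bar N(q/\zeta)\,dq+O(\beta)\le\frac14\int_{-2}^2N_h(q/\zeta)\,dq+O(m\beta).$$
The range $|q|\le2\beta$ contributes $O(m\beta)$. On the remaining range, use $dq\le2\,dq/|q|$ and (4.5). We obtain $\mathbb E\,\Pi_k=O(m^2\beta)=O(m^{-3})$.

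By Markov's inequality and a union bound, all $\Pi_k\le\alpha/1000$ except with probability $O(1/m)$. If this holds, the sample is defective and the estimates are accurate, then the test rejects. □

It remains to show that a failure of Trap produces defective samples.

**Lemma 4.5.** *If the sample is not defective, then*
$$\psi(P_{r_0})\ge2.7\,\psi(P_{r_1}).\tag{4.7}$$
*If in addition the pencil and the slope come from a probe, then*
$$\psi(P_{r_k})\ge1.7\,\sigma r_k,\qquad k=0,1.\tag{4.8}$$

*Proof.* Put $D_k=\psi(P_{r_k})/r_k\ge\sigma$. We show by downward induction that $D_{k-1}\ge(1-12\alpha)D_k$.

By Lemma 2.3(1), the function $\psi(P_r)+5r^2$ is convex, and it vanishes at $r=0$. Hence $D_{K-1}\ge D_K-5e^{-9m}$, which settles $k=K$.

For $k<K$, the inequality $\Gamma_k\le3\alpha$ gives
$$(1-3\alpha)D_k\le\mu D_{k+1}+(1-\mu)D_{k-1},\qquad\mu=\theta_kr_{k+1}/r_k\le\tfrac13.$$
The induction hypothesis gives $D_{k+1}\le(1+13\alpha)D_k$. Therefore
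$$\frac{D_{k-1}}{D_k}\ge1-\frac{3\alpha+13\alpha\mu}{1-\mu}\ge1-11\alpha.$$
Since $12\alpha K=0.1$, it follows that $D_k\ge0.9D_j$ for all $k<j$. Together with $r_0\ge3r_1$, this proves (4.7).

For a probe, the convex function $r\mapsto\varphi(x+\varsigma P_r)+5r^2$ has secant slope at least $-e^{-10m}$ on $[-e^{-20m},e^{-20m}]$. The same bound then holds on $[0,r_K]$. Thus $D_K\ge2\sigma-e^{-10m}-5r_K\ge1.9\sigma$, and (4.8) follows. □

**Lemma 4.6.** *Suppose Trap returns $z$ and an apex $x$ whose draw is generic for $(x,\varsigma)$. Then, with probability at least $1/3$, one of the tests in Steps 3 and 4 of Algorithm 1 rejects.*

*Proof.* Let $\pi$ and $\pi'$ be the probabilities of a defective sample in the two tests. We prove that
$$\pi+\pi'\ge1-O(\beta)\qquad\text{for every }s'\in[s-\omega,s+\omega].\tag{4.9}$$
The draw in Step 4 is made after $z$ is fixed. So (4.9) and Lemmas 4.3 and 4.4 imply the assertion, by treating the cases $\pi\ge1/2$ and $\pi<1/2$ separately.

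Write $\psi_x$ and $\psi_z$ for the functions (3.2) of the two pencils, regarded as functions of the point in the plane. For $k=0,1$, the second test samples the point
$$Z_k=z-\varsigma r'_k(1,s')=x+\varsigma\big(P_{y-r'_k}+(0,(s-s')r'_k)\big).$$
As $y-r'_k\ge y/5$, this point lies in the cone used to define $\operatorname{var}$ for the pencil at $x$. Its true line meets the ray from $x$ at the parameter
$$\tilde r_k=y-(1-\kappa)r'_k,\qquad\kappa=\frac{s-s'}{s-s^*},\qquad|\kappa|\le\beta.$$
Since $y-I_0=I_1$, the law of $(\tilde r_1,\tilde r_0)$ is within $O(\beta)$, in total variation, of the law of $(r_0,r_1)$ in the first test.

By Lemma 4.5 and (4.3), with probability at least $1-\pi-O(\beta)$ the pair $(\tilde r_1,\tilde r_0)$ satisfies (4.7) and (4.8), and $\operatorname{var}(\tilde r_k)\le0.1$ for $k=0,1$. On this event,
$$\psi_x(Z_1)\ge\psi_x(Z_0),\qquad\psi_x(Z_k)>\sigma(y-r'_k).$$
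In particular, the maximum defining $\psi_x(Z_k)$ is attained by its first term.

Let $\delta=\varphi(x)-\varphi(z)$, so that $\delta\ge4\sigma y$ by (4.1). Then
$$\varphi(Z_k)-\varphi(z)+2\sigma r'_k=\psi_x(Z_k)+\delta+2\sigma(2r'_k-y).$$
Because $|2r'_k-y|\le0.6y$, this quantity exceeds $\sigma r'_k$, and so it equals $\psi_z(Z_k)$. Hence
$$\psi_z(Z_0)\le\psi_x(Z_0)+\delta+1.2\sigma y\le2\big(\psi_x(Z_1)+\delta-1.2\sigma y\big)\le2\psi_z(Z_1).$$
Thus (4.7) fails in the second test, and its sample is defective. This proves (4.9). □

### 4.3 Complexity of Algorithm 1

We return to the original scaling.

**Theorem 4.7.** *Under Assumption 2.2, there is a randomized method that terminates almost surely, outputs only $\varepsilon$-stationary points, and makes at most*
$$Cn^2\ln^C\!\Big(3+\frac M\varepsilon+\frac{\eta\Delta}{\varepsilon^2}\Big)$$
*oracle calls in expectation, where $C$ is an absolute constant.*

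*Proof.* By Lemmas 2.3 and 4.1 and Remark 3.1, one run of Algorithm 1 makes $n^2m^{O(1)}$ oracle calls. Any output is certified by the descent step. Neither fact depends on the order of the coordinates.

Suppose that the order is as in Lemma 2.3(2). By Lemma 4.2, $S\supset S^*$ throughout the run, except with probability at most $2m^{35}e^{-m}$.

Consider a cycle that begins with $S\supset S^*$. By (4.4), condition (3.1) fails with probability $O(m\rho)$. Each of the $O(m^2)$ probes makes its draw after its point is fixed. By Lemma 4.3, all these draws are therefore generic for both signs, except with probability $O(1/m)$. By Lemma 4.6, the cycle outputs a point or produces a rejection with probability at least $1/4$.

A rejection removes measure at least $\rho^3|S|$, where $S$ is the set at the start of the cycle. Since $|S^*|\ge e^{-m}$, at most $2m^{34}$ cycles can contain a rejection while preserving $S\supset S^*$. The expected number of cycles until there is an output or the inclusion fails is thus $O(m^{34})$. By Markov's inequality, the run succeeds with probability $1-O(1/m)\ge1/2$.

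It remains to repeat Algorithm 1 independently, alternating the two orders of the coordinates. □

One more unknown coordinate of $u$ can be handled by enumeration.

**Corollary 4.8.** *If the given subspace in Assumption 2.2(a) has dimension three, the bound of Theorem 4.7 holds with an additional factor $O(1+\sqrt{\eta\Delta}/\varepsilon)$.*

*Proof.* After normalization, choose $O(\nu^{-1/2})$ equally spaced planes through a common axis of the subspace. One of them contains a vector $v$ with $\|v\|\le1$ and $\|u-v\|^2\le\nu/4$. The inequality $\frac12\langle u,x\rangle^2\le\langle v,x\rangle^2+\frac\nu4\|x\|^2$ gives (2.1) for that plane.

The proof of Lemma 2.3 used (1.2) only through (2.1) and weak convexity. So it suffices to run Algorithm 1 on the planes in turn, in both orders of the coordinates, stopping each run after $n^2m^{O(1)}$ calls. Outputs are certified on every plane. □

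## 5 A Lower Bound for Deterministic Methods

We use the following result of Hollender and Zampetakis.

**Theorem 5.1** ([7, Theorem 3.2]). *Consider the functions $\bar f:\mathbb R^2\to[-1,1]$ such that $\bar f$ and $\nabla\bar f$ are $1$-Lipschitz. A deterministic method that finds a point with $\|\nabla\bar f\|\le\delta$ for every such function needs $\Omega(1/\delta)$ value and gradient queries in the worst case, as $\delta\to0$.*

We show that, after rescaling, any short record of answers from such a function is also the record of a function satisfying (1.2).

**Theorem 5.2.** *Let $n=2$, $M=\eta=2$ and $\Delta=3$. A deterministic method that finds an $\varepsilon$-stationary point of every function satisfying both parts of Assumption 2.2 needs $\Omega(\varepsilon^{-1/3})$ oracle calls in the worst case, as $\varepsilon\to0$.*

*Proof.* Suppose $N$ calls suffice, where we count the origin and the output among the queries. Put $\theta=N^{-2}$ and $\lambda=\theta/18$. Given $\bar f$ as in Theorem 5.1, run the method for at most $N$ calls on $\bar f(\lambda\,\cdot)$. Let $x_i$ be the distinct queries, with values $f_i$ and gradients $g_i$. Define
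$$p_i=x_i-g_i/2,\qquad c_i=f_i-\|g_i\|^2/4.$$
With $d=\|x_i-x_j\|$, we have $\|p_i-p_j\|\ge d/2$ and
$$\begin{aligned}c_i+\langle g_i,p_j-p_i\rangle-c_j&=f_i+\langle g_i,x_j-x_i\rangle-f_j+\tfrac14\|g_i-g_j\|^2\\&\le3\min\{\lambda^2d^2,\lambda d\}.\end{aligned}\tag{5.1}$$

For each pair $i\ne j$, at most a fraction $\theta$ of the unit vectors $v$ satisfy $|\langle v,p_i-p_j\rangle|<\theta\|p_i-p_j\|$. There are fewer than $N^2$ pairs. Hence some unit vector $v$ satisfies $|\langle v,p_i-p_j\rangle|\ge9\lambda d$ for all pairs.

Let $h(t)=\sqrt{1+t^2}-1$. Then $|h'|\le1$, $h''\le1$ and $h(t)\ge\frac13\min\{t^2,|t|\}$. Set
$$q(x)=\max\Big\{-2,\ \max_i\big[c_i+\langle g_i,x-p_i\rangle-h(\langle v,x-p_i\rangle)\big]\Big\}.$$
This function is $2$-Lipschitz, and $q+\frac12\langle v,\cdot\rangle^2$ is convex. By (5.1) and the choice of $v$, the $i$th piece attains the maximum at $p_i$. So $q(p_i)=c_i$ and $g_i\in\partial q(p_i)$.

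Now let $f=e_2q$. Since $2(x_i-p_i)=g_i$, the proximal point of $x_i$ is $p_i$. Therefore $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$. The function $f$ is $2$-Lipschitz, with $f\ge-2$ and $f(0)\le1$. Moreover,
$$f(x)+\langle v,x\rangle^2=\min_p\Big\{\big[q(p)+\tfrac12\langle v,p\rangle^2\big]+\big[\|x-p\|^2+\langle v,x\rangle^2-\tfrac12\langle v,p\rangle^2\big]\Big\}.$$
The second bracket is a nonnegative quadratic form in $(x,p)$, so the minimand is jointly convex. Thus (1.2) holds with $u=\sqrt2\,v$. Since $f+\|\cdot\|^2$ is convex and $f-\|\cdot\|^2$ is concave, $\nabla f$ is $2$-Lipschitz. Hence $f$ satisfies both parts of Assumption 2.2.

The method receives the same answers on $f$ as on $\bar f(\lambda\,\cdot)$, so some $x_i$ is $\varepsilon$-stationary for $f$. With $p=p_4f(x_i)$, we have $\|\nabla f(p)\|\le\varepsilon$ and $\|x_i-p\|\le\varepsilon/4$. It follows that $\|g_i\|\le3\varepsilon/2$, and so
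$$\|\nabla\bar f(\lambda x_i)\|\le27N^2\varepsilon.$$
This holds for every $\bar f$. Either $N^2\varepsilon$ is bounded below by an absolute constant, or Theorem 5.1 gives $N=\Omega(1/(N^2\varepsilon))$. In both cases $N=\Omega(\varepsilon^{-1/3})$. □

## 6 Conclusions

For a Lipschitz function that is bounded below, a rank-one convexification with an unknown direction in a given plane can be exploited at polylogarithmic cost, but only with randomization. A deterministic method fails because the direction can be chosen to avoid every chord between its queries. A randomized method succeeds because the unknown lines of convexity cross most candidate directions, and this makes violations along those directions robust enough to test.

The result concerns oracle complexity. The exponent of the logarithm is large, we have not optimized it, and we make no claim about practical efficiency. We have not determined whether a polylogarithmic bound holds in a fixed dimension $n\ge3$ when $u$ is entirely unknown.
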